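# A Computational Phase Diagram for Risk Sensitive Path Integral Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Path integral control expresses the optimal risk sensitive cost as a partition function, which is in general intractable. We study how much is lost by a controller that cannot compute it. Let $\theta$ be the risk parameter, scaled so that the Hamilton-Jacobi-Bellman equation is linear at $\theta=1$. For $\theta<0$ and $\theta\ge1$ we give an explicit linear filter that does not know the state cost and is optimal in the small noise limit, for all bounded Lipschitz dynamics and all bounded continuous costs at once. For $0\le\theta<1$ no such controller exists.

We then consider $n$ Brownian agents with a time dependent running cost that is $\gamma$-Lipschitz in each position, and allow $e^{n/16}$ evaluations of this cost. For large $\gamma$ and $n$, the smallest worst case excess cost per agent is of order $\gamma^2$ if $0\le\theta<1$. It is of order $\gamma^{2/3}$ if $\theta<0$ or $\theta>1$, where the filter attains it without any evaluation. At $\theta=1$ polynomially many evaluations make it arbitrarily small. The gap between $\gamma^2$ and $O(\gamma^{2/3})$ persists for polynomial time controllers and explicitly given pairwise costs, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

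## 1 Introduction

A risk sensitive controller minimizes the certainty equivalent of its cost under an exponential utility. A positive risk parameter makes it attend to unfavourable noise, and a negative one to favourable noise. The linear quadratic case was solved by Jacobson [2].

Path integral control [3] treats nonlinear systems in which control and noise enter through the same channels. Van den Broek, Wiegerinck and Kappen [1] extended it to the risk sensitive criterion. In suitable units, their optimal value is a free energy of the uncontrolled system at inverse temperature $1-\theta$. They interpreted the two extremes of $\theta$ as optimism and pessimism, and observed that the optimal control fades away in both.

The formula replaces the control problem by an inference problem, which remains difficult in high dimension. For multi-agent systems it is approximated by message passing [4], and in robotics by sampling trajectories [5]. Later work related risk sensitive control to Rényi divergences [6, 7, 8]. Dvijotham, Fazel and Todorov [9] showed that optimization over a linear family of policies is convex for $\theta\ge1$. Their guarantees are relative to the chosen family, and the constants grow exponentially with the size of the cost. For small noise the problem tends to a differential game [10, 11], whose solution is again a high dimensional problem.

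In this paper we determine how well one can act without solving the inference problem. We call the excess of a controller's risk sensitive cost over the optimum its *regret*. For $\theta<0$ and $\theta\ge1$, we show that a linear filter which never looks at the state cost has vanishing regret in the small noise limit. This is impossible for all other $\theta$. For many Brownian agents, a running cost of large slope $\gamma$, and a subexponential number of cost evaluations, we obtain the following orders of magnitude.

| risk parameter | best worst case regret per agent | attained by |
|---|---|---|
| $\theta<0$ | $\gamma^{2/3}$ | amplifying the noise |
| $0\le\theta<1$ | $\gamma^{2}$ | zero control |
| $\theta=1$ | arbitrarily small | plain Monte Carlo |
| $\theta>1$ | $\gamma^{2/3}$ | damping the noise |

The optimal *value* is NP-hard to approximate on the scale $\gamma^2$ per agent for every $\theta\ne1$. Outside $[0,1]$, acting is therefore much easier than evaluating.

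Several ingredients are borrowed. Proposition 2.1(a) is a version of the Rényi correspondence of [6, 7, 8], obtained by the change of measure that is also used in [9]. Dominating a whole class of densities by a single one is Shtarkov's method in universal coding [13]. Log-determinant regret bounds are familiar from Gaussian process prediction [14]. The filter is a kind of disturbance observer [12], and hiding an optimum from an oracle is a classical route to lower bounds [15]. What is new, to our knowledge, is the near optimality of one controller for all costs, the range of $\theta$ in which it holds, and the matching lower bounds.

Section 2 reviews the model and expresses regret as a divergence. Section 3 constructs the filter. Section 4 proves the table, and section 5 treats pairwise costs. Section 6 contains a discussion.

## 2 RISK SENSITIVE CONTROL AND REGRET

### 2.1 THE MODEL

As in [1], the state starts at a fixed point and satisfies
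$$dX_t=b(t,X_t)\,dt+B(t,X_t)(v_t\,dt+\sigma\,dW_t),\qquad 0\le t\le T .$$
Here $W$ is a Wiener process in $\mathbb R^n$, $\sigma$ is invertible, and $B$ has full column rank. The cost is a state cost plus $\frac12\int|Rv_t|^2dt$, where $\sigma\sigma^\top=\lambda_0(R^\top R)^{-1}$.

Put $u=\sigma^{-1}v$ and
$$Y_t=W_t+\int_0^tu_s\,ds .$$
The input $Y$ determines the state, and it can be read off from the state if $b$ and $B$ are known. In units of $\lambda_0$ the cost is
$$C=f(Y)+\tfrac12\int_0^T|u_t|^2dt .$$
The functional $f$ contains both the dynamics and the state cost. It will always have all exponential moments. We write $\theta$ for $\lambda_0$ times the risk parameter of [1], and
$$\kappa=\theta-1 .$$

Let $P$, with expectation $\mathbb E$, be the uncontrolled law, under which $Y$ is a Wiener process. A control $u$ is progressively measurable with respect to $Y$ and an independent random seed. We require that the stochastic exponentials of $\int u\cdot dY$ and of $-\kappa\int u\cdot dY$ have mean one. This holds if $|u_t|$ grows at most linearly in $\sup_{s\le t}|Y_s|$. The first exponential is the density of the controlled law, whose expectation we write as $\mathbb E^u$.

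The value of a control, and the optimal value found in [1], are
$$J(u)=\frac1\theta\log\mathbb E^ue^{\theta C},\qquad J^*=\frac1\kappa\log\mathbb E\,e^{\kappa f}.$$
These are read as $\mathbb E^uC$ if $\theta=0$ and as $\mathbb Ef$ if $\kappa=0$. The regret is $\mathrm{Reg}(u)=J(u)-J^*$. By Girsanov's theorem,
$$e^{\theta J(u)}=\mathbb E\exp\Big(\theta f+\int_0^Tu\cdot dY+\frac\kappa2\int_0^T|u|^2dt\Big).\tag{1}$$

### 2.2 REGRET AS A DIVERGENCE

Define probability laws $Q_*$ and $Q_u$ by their densities with respect to $P$:
$$\rho_*=e^{\kappa(f-J^*)},\qquad \rho_u=\exp\Big(-\kappa\int_0^Tu\cdot dY-\frac{\kappa^2}2\int_0^T|u|^2dt\Big).$$
Under $Q_u$ the input has drift $(1-\theta)u$. The Rényi divergence
$$D_\alpha(Q_*\|Q_u)=\frac1{\alpha-1}\log\mathbb E\big[\rho_*^\alpha\rho_u^{1-\alpha}\big]$$
is nondecreasing in $\alpha>0$ and is at most $\log\operatorname{ess\,sup}(\rho_*/\rho_u)$ [16].

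**Proposition 2.1**

*(a) If $\theta\notin[0,1]$ and $\alpha=\theta/\kappa$, then*
$$\mathrm{Reg}(u)=\frac1\theta\log\mathbb E\big[\rho_*^\alpha\rho_u^{1-\alpha}\big]=\frac{D_\alpha(Q_*\|Q_u)}{\theta\kappa}.\tag{2}$$

*(b) If $0\le\theta<1$ and $f$ is bounded, then $J(u)\ge\mathbb E_{Q_u}f$.*

*Proof:* For $\kappa\neq0$ the right side of (1) is $\mathbb E[e^{\theta f}\rho_u^{-1/\kappa}]$. Part (a) follows from $e^{\theta f}=e^{\theta J^*}\rho_*^\alpha$ and $1-\alpha=-1/\kappa$.

For $0<\theta<1$ the same expression equals $\mathbb E_{Q_u}[e^{\theta f}\rho_u^{\theta/(1-\theta)}]$. Jensen's inequality and $\mathbb E_{Q_u}\log\rho_u\ge0$ give (b). For $\theta=0$, the law $Q_u$ is the controlled law, and $C\ge f$. □

Inside $[0,1)$, a good control must make typical samples of $Q_u$ cheap. Outside $[0,1]$ it suffices that $Q_u$ gives some weight to every path favoured by $Q_*$. One law can do this for many costs at once.

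## 3 CONTROL WITHOUT PLANNING

### 3.1 THE FILTER

Let $\theta<0$ or $\theta\ge1$. Choose $c,c_1\ge0$ and put
$$a(t)=c_1+c(T-t),\qquad \Omega=\sqrt{|\kappa|c},\qquad N(t)=\cosh\Omega t+|\kappa|\,a(t)\frac{\sinh\Omega t}{\Omega},$$
where the last fraction is $t$ if $\Omega=0$. The *filter* is the control
$$u_t=-\operatorname{sgn}(\theta)\,\frac{a(t)}{N(t)}\int_0^t\cosh(\Omega s)\,dY_s.\tag{3}$$
It acts on each channel separately. Integration by parts shows that it has linear growth.

For large $\Omega$, and away from the ends of the time interval, $u_t$ is roughly $1/(1-\theta)$ times a moving average of the velocity of $Y$. Its response to a slowly varying disturbance is then $-1/\theta$ times that disturbance. A pessimist resists the noise and an optimist follows it. At $\theta=1$ the filter is the spring $u_t=-a(t)Y_t$.

To analyse (3) we use the quadratic form
$$q(y)=\frac c2\int_0^T|y_t|^2dt+\frac{c_1}2|y_T|^2 .$$
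For a smooth scalar path starting at zero, $q(y)=\frac12\langle\dot y,A\dot y\rangle$, where $A$ is the operator on $L^2[0,T]$ with kernel $a(s\vee t)$. This operator is nonnegative and of trace class. Let $a_j$ be its eigenvalues and $e_j$ an orthonormal eigenbasis. Under $P$ the vectors $\xi_j=\int e_j\,dY$ are independent and standard normal, and $q(Y)=\frac12\sum_ja_j|\xi_j|^2$. Define
$$\Gamma=\frac n{|\kappa|}\sum_j\log(1+|\kappa|a_j),\qquad \Psi=\frac12\sum_j\frac{a_j|\xi_j|^2}{1+|\kappa|a_j}-\frac\Gamma2,$$
with $\Gamma=n\sum_ja_j$ if $\kappa=0$. In all cases
$$\Gamma\le n\operatorname{tr}A=n(c_1T+cT^2/2).\tag{4}$$

**Lemma 3.1** *The filter satisfies*
$$\int_0^Tu\cdot dY+\frac\kappa2\int_0^T|u|^2dt=-\operatorname{sgn}(\theta)\Psi .\tag{5}$$
*Let $\mathbb E'$ denote expectation over an independent Wiener process $Y'$. If $\kappa\ne0$, then*
$$\rho_u\;\mathbb E'e^{-|\kappa|q(Y'-Y)}=e^{-|\kappa|\Gamma},\qquad \Gamma=\frac n{|\kappa|}\log N(T).\tag{6}$$

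*Proof:* If $\kappa=0$, Itô's formula for $\frac12a(t)|Y_t|^2$ gives $\int a(t)Y_t\cdot dY_t=q(Y)-\Gamma/2$, which is (5).

Let $\kappa\ne0$, so that $\operatorname{sgn}\kappa=\operatorname{sgn}\theta$. Let $\mu$ be a centred Gaussian process with independent coordinates, each of covariance $|\kappa|a(s\vee t)$. Let $Q$ be the law of $\int_0^\cdot\mu_s\,ds$ plus an independent Wiener process. Under $Q$ the $\xi_j$ are independent with variance $1+|\kappa|a_j$ in each coordinate. Hence $dQ/dP=e^{|\kappa|\Psi}$.

By the innovation theorem [17, Ch. 7], this density also equals $\exp(\int m\cdot dY-\frac12\int|m|^2dt)$, where $m_t$ is the conditional mean of $\mu_t$ given the path up to $t$. We have $m_t=|\kappa|\int_0^tg(t,s)\,dY_s$, with $g$ determined by the normal equations
$$g(t,s)+|\kappa|\int_0^tg(t,r)\,a(r\vee s)\,dr=a(t),\qquad 0\le s\le t .$$
The solution is $g(t,s)=a(t)\cosh(\Omega s)/N(t)$. Indeed, the derivative of the left side in $s$ is $\partial_sg-\Omega^2\int_0^sg(t,r)\,dr=0$, and the equation holds at $s=t$. Thus $m=-\kappa u$ and $\rho_u=e^{|\kappa|\Psi}$, which is (5).

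For a standard normal scalar $\xi'$ and $p\ge0$,
$$\mathbb E'e^{-p(\xi'-\xi)^2/2}=(1+p)^{-1/2}\exp\Big(-\frac{p\,\xi^2}{2(1+p)}\Big).$$
Taking the product over all modes and coordinates gives $\mathbb E'e^{-|\kappa|q(Y'-Y)}=e^{-|\kappa|(\Psi+\Gamma)}$. This is the first identity in (6). The same product with $\xi=0$ gives $\mathbb E'e^{-|\kappa|q(Y')}=e^{-|\kappa|\Gamma/2}$. By the Cameron-Martin formula for quadratic functionals, this expectation equals
$$\big(\cosh\Omega T+|\kappa|c_1\Omega^{-1}\sinh\Omega T\big)^{-n/2}=N(T)^{-n/2}.\qquad\square$$

### 3.2 LIPSCHITZ COSTS

We write $\|\cdot\|_2$ for the norm of $L^2([0,T];\mathbb R^n)$.

**Theorem 3.2** *Let $\theta<0$ or $\theta\ge1$. Suppose that for all paths $y,y'$,*
$$|f(y)-f(y')|\le L\|y-y'\|_2+L_1|y_T-y'_T| .\tag{7}$$
*Then the filter satisfies, with the convention $0/0=0$,*
$$\mathrm{Reg}(u)\le\frac1{|\theta|}\Big(\frac{L^2}{2c}+\frac{L_1^2}{2c_1}+\Gamma\Big).\tag{8}$$
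*If $\theta\ne1$, the choice $c^{3/2}=L^2|\kappa|^{1/2}/(nT)$ and $c_1=|\kappa|L_1^2/n$ gives*
$$\mathrm{Reg}(u)\le\frac32\,\frac{(nTL)^{2/3}}{|\theta|\,|\kappa|^{1/3}}+\frac n{\theta\kappa}\Big(\frac12+\log\Big(1+\frac{\kappa^2L_1^2T}n\Big)\Big).\tag{9}$$
*The second term is absent if $L_1=0$.*

*Proof:* Put $\Delta=L^2/(2c)+L_1^2/(2c_1)$. By Young's inequality, (7) implies
$$|f(y)-f(y')|\le\Delta+q(y-y').$$
If $\kappa\ne0$, it follows that
$$e^{\kappa J^*}=\mathbb E'e^{\kappa f(Y')}\ge e^{\kappa f(Y)-|\kappa|\Delta}\;\mathbb E'e^{-|\kappa|q(Y'-Y)} .$$
By (6) this says that
$$\rho_*\le e^{|\kappa|(\Delta+\Gamma)}\rho_u$$
almost surely. Now (2) gives (8).

If $\kappa=0$, then
$$f(Y)-J^*\le\Delta+\mathbb E'q(Y'-Y)=\Delta+\Psi+\Gamma .$$
By (1) and (5), $e^{J(u)}=\mathbb Ee^{f-\Psi}\le e^{J^*+\Delta+\Gamma}$, which is again (8).

Finally, $N(T)\le e^{\Omega T}(1+|\kappa|c_1T)$, so that
$$\Gamma\le nT\sqrt{c/|\kappa|}+\frac n{|\kappa|}\log(1+|\kappa|c_1T).$$
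Substituting the stated $c$ and $c_1$ yields (9). □

Gronwall's lemma gives (7) whenever $B$ is constant and the drift, running cost and end cost are uniformly Lipschitz in the state. No convexity is needed, and the number of local minima plays no role.

Suppose in addition that $R=I$ and that $\sigma$ is a small scalar. Then $L$ and $L_1$ are $O(1/\sigma)$ and the unit of cost is $\sigma^2$. For fixed $\theta\notin[0,1]$, the regret in the original units is $O(\sigma^{4/3})$.

If $L=0$, as for Brownian agents with only an end cost, the regret is logarithmic in the slope of the cost. For large $c_1$ the filter is then close to $Y_t/((1-\theta)t)$, a multiple of the average velocity so far.

### 3.3 THE SMALL NOISE LIMIT

We now allow a state dependent $B$. Take $R=I$ and a scalar $\sigma$. The cost in the original units is $F(X)+\frac12\int|v|^2dt$, and the original risk parameter is $\theta/\sigma^2$ with $\theta$ fixed. Thus $f=F(X)/\sigma^2$, and the regret in the original units is $\sigma^2\mathrm{Reg}$.

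**Theorem 3.3**

*(a) Let $\theta<0$ or $\theta\ge1$, and use the filter with $c=c_1=1/\sigma$. For all bounded Lipschitz $b$ and $B$, and all bounded $F$ that are continuous in the supremum norm,*
$$\lim_{\sigma\to0}\sigma^2\,\mathrm{Reg}(u)=0 .$$

*(b) Let $0\le\theta<1$. There are two bounded continuous end costs for the scalar system $b=0$, $B=1$ such that no family of controls has $\sigma^2\mathrm{Reg}\to0$ for both.*

*Proof:* Under $P$, the pair $(X,\sigma Y)$ satisfies a large deviation principle with speed $\sigma^{-2}$ [18, Thm. 5.6.7]. Its good rate function is $I(x,y)=\frac12\int|\dot y|^2dt$ if $\dot x=b+B\dot y$ with the given initial values, and $I=\infty$ otherwise. By Varadhan's lemma [18, Sec. 4.3], $\sigma^2J^*$ tends to
$$j^*=\sup(F-I/\kappa)\quad(\kappa>0),\qquad j^*=\inf(F+I/|\kappa|)\quad(\kappa<0).$$
For $\kappa=0$ the limit is the value of $F$ on the noiseless path. The first formula covers this case if we read $I/0$ as $0$ where $I=0$ and as $\infty$ elsewhere.

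(a) Here $A=A_1/\sigma$ for a fixed injective operator $A_1$. The eigenfunctions $e_j$ are therefore independent of $\sigma$, they are smooth, and each $a_j$ tends to infinity. For $r\in\mathbb N$ put
$$\psi_r(y)=\frac1{2(|\kappa|+1/r)}\sum_{j\le r}\Big|\int_0^Te_j\,dy\Big|^2 .$$
Integration by parts shows that $\psi_r$ is continuous. By Parseval's identity, $\psi_r$ increases to $I/|\kappa|$ on $\{I<\infty\}$. For fixed $r$ and small $\sigma$, (4) gives
$$\sigma^2\Psi\ge\psi_r(\sigma Y)-O(\sigma).$$
Moreover, (1) and (5) give $e^{\theta J(u)}=\mathbb E\,e^{\theta f-\operatorname{sgn}(\theta)\Psi}$.

Let $\theta\ge1$. The function $\theta F-\psi_r$ is continuous and bounded above, so Varadhan's upper bound yields
$$\limsup_{\sigma\to0}\theta\sigma^2J(u)\le\sup(\theta F-\psi_r-I).$$
The functions on the right decrease in $r$ and have compact superlevel sets. Their suprema therefore converge to the supremum of their limit, which is
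$$\sup(\theta F-I/\kappa-I)=\theta j^* .$$

Let $\theta<0$. Varadhan's lower bound yields
$$\liminf_{\sigma\to0}\theta\sigma^2J(u)\ge\theta F+\psi_r-I$$
at every point where $I<\infty$. As $r\to\infty$ the right side tends to $\theta(F+I/|\kappa|)$. Dividing by $\theta$ and minimizing gives $\limsup\sigma^2J(u)\le j^*$. In both cases (a) follows, since $J(u)\ge J^*$.

(b) Take $T=1$, $X_0=0$ and
$$F_\pm=-\frac2{|\kappa|}\min\{(\pm X_1)_+,1\}.$$
The straight path to $\pm1$ shows that $j^*\le-3/(2|\kappa|)$ for both costs. On the other hand $F_++F_-\ge-2/|\kappa|$. By Proposition 2.1(b), every control has $\sigma^2J(u)\ge-1/|\kappa|$ for at least one of the two costs. The larger of the two regrets is thus at least $1/(2|\kappa|)-o(1)$ in the original units. □

## 4 MANY AGENTS AND LIMITED PLANNING

In this section we ask whether looking at the cost allows a controller to do better. There are $n$ agents on the line, with positions $X=Y$, horizon $T=1$, and state cost
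$$f(Y)=\int_0^1V(t,Y_t)\,dt .$$
Let $\mathcal V(n,\gamma)$ be the class of measurable $V$ for which $V(\cdot,0)$ is bounded and
$$|V(t,x)-V(t,x')|\le\gamma\sum_i|x_i-x_i'| .$$

A *planner with budget $M$* is a rule, the same for all $V$, that uses a random seed, observes $Y$, and evaluates $V$ at no more than $M$ points $(t,x)$. These queries may be made before the run or at stopping times during it. They may concern any $t$ and may depend on everything seen so far. The control is a function of time, the seed, the past path and the answers received. All other computation is free. This includes sampling methods, with or without replanning. We define
$$r(n,\gamma,M)=\inf_{\text{planners}}\ \sup_{V\in\mathcal V(n,\gamma)}\ \frac{\mathrm{Reg}}n .$$

### 4.1 HIDDEN TARGETS AND THREATS

Let $\kappa\ne0$. Divide $[0,1]$ into $K$ equal stages, and let $I_k$ be the second half of stage $k$. Fix a length $w$ with $Kw^2\ge1$. Let $s(x)$ be the vector $x/w$ with each coordinate clipped to $[-1,1]$. For sign vectors $z=(z^1,\dots,z^K)$, $z^k\in\{\pm1\}^n$, put
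$$V_z(t,x)=\operatorname{sgn}(\kappa)\,\gamma w\,\big(z^k\cdot s(x)-n/2\big)_+\qquad(t\in I_k),$$
and $V_z=0$ at other times. Then $V_z\in\mathcal V(n,\gamma)$. It describes a sequence of targets if $\theta<1$, and of threats if $\theta>1$.

We say that $(t,x)$ *hits* $z^k$ if $t\in I_k$ and $V_z(t,x)\ne0$. Let $E_z$ be the event that, for at least $K/2$ values of $k$, the path hits $z^k$ during at least half of $I_k$.

**Lemma 4.1** *For every $z$,*
$$P\big(s(Y_t)=z^k\text{ for all }k\text{ and all }t\in I_k\big)\ge e^{-27nK^2w^2}.$$

*Proof:* Rescale so that each stage has length one. Then $w$ becomes $\ell=w\sqrt K\ge1$. Consider agent $i$, starting stage $k$ in $[-3\ell,3\ell]$. Let $h$ be the path that moves linearly from the starting point to $2\ell z_i^k$ in the first half of the stage and then rests. It has $\frac12\int\dot h^2\le25\ell^2$.

By the Cameron-Martin theorem and symmetry, the agent stays within distance one of $h$ with probability at least
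$$e^{-25\ell^2}\,P\Big(\sup_{t\le1}|Y^1_t|\le1\Big)\ge e^{-25\ell^2-2}\ge e^{-27\ell^2}.$$
It then lies in $z_i^k[\ell,3\ell]$ throughout the second half of the stage. The Markov property and the independence of the agents give the claim. □

**Lemma 4.2** *Let $n\ge200$ and $M,K\le e^{n/16}$. For every planner with budget $M$ there is a $z$ such that its control $u$ for the cost $V_z$ satisfies*
$$Q_u(E_z)\le e^{-nK/40}.$$

*Proof:* Draw $z$ uniformly, and then draw the seed and the path from the corresponding law $Q_u$. After the run, append the $K$ queries $(t_k,Y_{t_k})$, with independent uniform times $t_k\in I_k$. There are at most $2e^{n/16}$ queries in total. By Hoeffding's inequality, a fixed query hits a uniform sign vector with probability at most $e^{-n/8}$.

Consider the moment just before a query. The density of the seed and the path so far is the stopped exponential martingale of $\rho_u$. It depends on $z$ only through the answers already received. Given this history, $z$ is therefore uniform among the values consistent with those answers. These values form a product set, because each answer concerns a single stage.

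If $z^k$ has not been hit, all answers concerning it were zero. They exclude at most a fraction $2e^{n/16}e^{-n/8}\le\frac12$ of its values. Each query is therefore the first hit of its stage with conditional probability at most $2e^{-n/8}$. Put $j=\lceil K/2\rceil$. A union bound over sets of $j$ queries shows that $j$ different stages are hit with probability at most $(4e^{-n/16})^j$.

On $E_z$, the appended queries hit $j$ different stages with conditional probability at least $2^{-j}$. The average of $Q_u(E_z)$ over $z$ is thus at most
$$(8e^{-n/16})^j\le e^{-nj/20}\le e^{-nK/40}.\qquad\square$$

### 4.2 THE PHASE DIAGRAM

**Theorem 4.3** *For each $\theta\ne1$ there are $c_\theta,\gamma_\theta>0$ such that (a) and (b) hold for all $\gamma\ge\gamma_\theta$, all $n\ge n_0(\theta,\gamma)$, and all $0\le M\le e^{n/16}$.*

*(a) If $\theta<0$ or $\theta>1$, then*
$$c_\theta\,\gamma^{2/3}\le r(n,\gamma,M)\le\frac{3\,\gamma^{2/3}}{2|\theta|\,|\kappa|^{1/3}} .$$

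*(b) If $0\le\theta<1$, then*
$$c_\theta\,\gamma^2\le r(n,\gamma,M)\le\gamma^2/6 .$$

*(c) If $\theta=1$, then for all $n$, $\gamma\ge1$ and $0<\varepsilon<1$ there is a planner with budget polynomial in $n,\gamma,1/\varepsilon$ whose total regret is at most $\varepsilon$ on all of $\mathcal V(n,\gamma)$.*

*Proof:* For the costs $V_z$ put $G=\gamma wn/4$. We use three facts:

- $0\le\operatorname{sgn}(\kappa)f\le G$ on every path.
- $|f|=G$ on the event of Lemma 4.1.
- $|f|\le\frac34G$ outside $E_z$, since the path then misses more than half of $I_k$ in more than half of the stages. If $K=1$ this improves to $|f|\le\frac12G$.

The second fact gives
$$\kappa J^*\ge|\kappa|G-27nK^2w^2.\tag{10}$$

(a) The upper bound is (9) with $L=\gamma\sqrt n$ and $L_1=0$. It uses no queries.

For the lower bound let $|\kappa|\gamma\ge448$, and take
$$K=\big\lfloor(|\kappa|\gamma/448)^{2/3}\big\rfloor,\qquad w=K^{-1/2}.$$
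Then $|\kappa|G/4\ge28nK$, and (10) yields
$$Q_*(E_z^c)\le e^{27nK-|\kappa|G/4}\le e^{-nK}.$$
Choose $z$ by Lemma 4.2.

If $\theta>1$, then $\alpha>1$, and Hölder's inequality gives
$$\mathbb E[\rho_*^\alpha\rho_u^{1-\alpha}]\ge Q_*(E_z)^\alpha\,Q_u(E_z)^{1-\alpha}\ge2^{-\alpha}e^{(\alpha-1)nK/40}.$$
If $\theta<0$, then $0<\alpha<1$. Hölder's inequality on $E_z$ and on its complement gives
$$\mathbb E[\rho_*^\alpha\rho_u^{1-\alpha}]\le Q_u(E_z)^{1-\alpha}+Q_*(E_z^c)^\alpha\le2e^{-\min(\alpha,1-\alpha)nK/40}.$$
In both cases (2) shows that, for large $n$, the regret is at least $nK$ times a positive constant depending only on $\theta$.

(b) For the upper bound take $u=0$. Let $H(\tau)=\tau^{-1}\log\mathbb Ee^{\tau f}$, so that $\mathrm{Reg}(0)=H(\theta)-H(\theta-1)$. For a Cameron-Martin path $h$,
$$|f(y+h)-f(y)|\le\gamma\sum_i\int_0^1(1-t)|\dot h_i|\,dt\le\gamma\sqrt{n/3}\;\|\dot h\|_2 .$$
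The Gaussian logarithmic Sobolev inequality then gives, as in Herbst's argument [19],
$$H'(\tau)=\frac{\operatorname{Ent}(e^{\tau f})}{\tau^2\,\mathbb Ee^{\tau f}}\le\frac{n\gamma^2}6 .$$

For the lower bound let $|\kappa|\gamma\ge864$, and take $K=1$ and $w=|\kappa|\gamma/864$. Choose $z$ by Lemma 4.2. By Proposition 2.1(b),
$$J(u)\ge-\tfrac12G-Ge^{-n/40}\ge-\tfrac34G .$$
By (10), $J^*\le-G+27nw^2/|\kappa|$. Hence
$$\mathrm{Reg}(u)\ge\frac{\gamma wn}{16}-\frac{27nw^2}{|\kappa|}=\frac{\gamma wn}{32}=\frac{|\kappa|\,\gamma^2n}{27648}.$$

(c) Put
$$p(t,x)=\int_t^1\mathbb E\,\nabla V(\tau,x+Y_{\tau-t})\,d\tau .$$
Then $|p_i|\le\gamma$, and the Clark-Ocone formula gives $f-\mathbb Ef=\int p(t,Y_t)\cdot dY_t$. Let $u$ take values in $[-\gamma,\gamma]^n$, and put $Z=\int|u_t+p(t,Y_t)|^2dt$, so that $Z\le4n\gamma^2$. By (1) and the Cauchy-Schwarz inequality,
$$\mathrm{Reg}(u)=\log\mathbb E\exp\int_0^1\big(u_t+p(t,Y_t)\big)\cdot dY_t\le\tfrac12\log\mathbb E\,e^{2Z}.$$
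It suffices to arrange that $Z\le\varepsilon/2$ except with probability $\varepsilon e^{-8n\gamma^2}$. Then $\mathbb Ee^{2Z}\le e^\varepsilon+\varepsilon\le e^{2\varepsilon}$.

Gaussian smoothing with variance $\tau$ turns a function bounded by $\gamma$ into one with Lipschitz constant $\gamma/\sqrt\tau$. Integrating over $\tau$ and using the semigroup property, we find for $|t-t'|\le h$ that
$$|p_i(t,x)-p_i(t',x')|\le2\gamma|x-x'|+\gamma h+2\gamma\sqrt{nh}.$$

Use a time grid of step $h$. At a grid time $t$, with $x=Y_t$, average $m$ independent copies of
$$(1-t)\,\frac{V(S,x+\zeta+h\mathbf e_i)-V(S,x+\zeta)}h .$$
Here $S$ is uniform on $[t,1]$, $\zeta$ is $N(0,(S-t)I)$ given $S$, and $\mathbf e_i$ is the $i$th unit vector. Hold $u_i$ at minus this average until the next grid time. Each copy is bounded by $\gamma$, and its mean is within $2\gamma h$ of $p_i(t,x)$.

Let $\eta^2=\varepsilon/(32n)$. By Hoeffding's inequality and the reflection principle, except with probability
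$$\frac{2n}h\,e^{-m\eta^2/(2\gamma^2)}+\frac{4n}h\,e^{-\eta^2/(2n\gamma^2h)},$$
every average is within $\eta$ of its mean and $Y$ moves at most $\eta/\gamma$ during each step. If also $3\gamma h+2\gamma\sqrt{nh}\le\eta$, then $|u_i+p_i|\le4\eta$ throughout, so $Z\le\varepsilon/2$. All requirements are met with $1/h$ and $m$ polynomial in $n,\gamma,1/\varepsilon$. The number of queries is $2nm/h$. □

For $V=\gamma\sum_ix_i$ the zero control has regret exactly $n\gamma^2/6$, whatever the value of $\theta$. The small regret in (a) therefore does not arise because control is useless. The possible gain from control is of order $n\gamma^2$ for every $\theta$, and the filter collects all of it up to $O(n\gamma^{2/3})$.

## 5 PAIRWISE COSTS

The costs of section 4 were hidden from the controller. We now show that the transition also occurs for explicitly given pairwise costs, of the kind used in multi-agent path integral control [4].

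Let $\mathcal G$ be a 3-regular graph on the $n$ agents, and put
$$\operatorname{cut}(s)=\sum_{ij\in\mathcal G}\frac{1-s_is_j}2,\qquad s\in[-1,1]^n .$$
This function is multilinear, so its maximum is the size $\mathrm{opt}$ of a maximum cut. There is a rational $\delta>0$ such that approximating $\mathrm{opt}$ within $\delta n$ is NP-hard on 3-regular graphs [20]. With $w=\delta|\kappa|\gamma/324$ and $s(x)$ as in section 4.1, define
$$V_{\mathcal G}(t,x)=\operatorname{sgn}(\kappa)\,\tfrac23\gamma w\,\operatorname{cut}(s(x))\qquad(t\ge\tfrac12),$$
and $V_{\mathcal G}=0$ at earlier times. Then $V_{\mathcal G}\in\mathcal V(n,\gamma)$.

A *digital controller* is a randomized polynomial time algorithm that receives $\mathcal G$. At polynomially many equally spaced times it reads the positions, rounded and truncated to polynomially many bits. It then outputs a rational control, which is held until the next reading.

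**Theorem 5.1** *Fix rational $\theta\ne1$ and $\gamma\ge324/(\delta|\kappa|)$, and put $c'_\theta=\delta^2|\kappa|/3888$.*

*(a) Approximating $J^*$ within $c'_\theta n\gamma^2$ for the costs $V_{\mathcal G}$ is NP-hard.*

*(b) If $0\le\theta<1$, no digital controller has regret at most $c'_\theta n\gamma^2$ for all $\mathcal G$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(c) If $\theta<0$ or $\theta>1$, some digital controller has regret at most $\frac92\,n\gamma^{2/3}/(|\theta||\kappa|^{1/3})$ on all of $\mathcal V(n,\gamma)$. It ignores the cost, and each agent uses only its own past positions.*

*Proof:* Put $U=\gamma w/3$, so that $c'_\theta n\gamma^2=U\delta n/4$. Let $\chi$ be the time average of $\operatorname{cut}(s(Y_t))$ over $[\frac12,1]$. Then $f=\operatorname{sgn}(\kappa)U\chi$ and $0\le\chi\le\mathrm{opt}$. Since $w\ge1$, we may apply Lemma 4.1 with $K=1$ to a maximum cut. As $27nw^2/|\kappa|=U\delta n/4$, this gives
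$$U(\mathrm{opt}-\delta n/4)\le\operatorname{sgn}(\kappa)J^*\le U\,\mathrm{opt}.\tag{11}$$
An approximation of $J^*$ as in (a) would determine $\mathrm{opt}$ within $\delta n/2$. This proves (a).

(b) Suppose that the regret is at most $U\delta n/4$. Proposition 2.1(b) and (11) give
$$\mathrm{opt}-\delta n/2\le\mathbb E_{Q_u}\chi\le\mathrm{opt}.$$
We can simulate $Q_u$ by running the controller and multiplying its outputs by $1-\theta$. Generating the Gaussian increments with polynomially many extra bits reproduces all readings, except with negligible probability. Since $0\le\operatorname{cut}\le3n/2$, a constant number of runs, each inspected at a random time in $[\frac12,1]$, estimates $\mathbb E_{Q_u}\chi$ within $\delta n/2$ with probability at least $2/3$. This approximates $\mathrm{opt}$ within $\delta n$.

(c) We use a bounded variant of the filter, which is easier to discretize. For a scalar path $y$ and a scalar Wiener process $Y'$, put
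$$h(y)=\Big(\mathbb E'e^{-|\kappa|\gamma\|Y'-y\|_2}\Big)^{-1}.$$
On $\mathcal V(n,\gamma)$ we have $|f(y)-f(y')|\le\gamma\sum_i\|y^i-y'^i\|_2$. The first step of the proof of Theorem 3.2 therefore gives $\rho_*\le\prod_ih(Y^i)$. The same proof with $n=1$ bounds $h$ by $e^D$ times a probability density, where $D=\frac32(|\kappa|\gamma)^{2/3}$. Hence $\mathbb Eh\le e^D$.

The function $\log h$ is Lipschitz for $\|\cdot\|_2$. By the Clark-Ocone formula, $h/\mathbb Eh=\rho_{\bar u}$ for a bounded scalar control $\bar u$. Approximate $\bar u$ in $L^2(dt\otimes P)$ by uniformly bounded step controls $u'$ that take rational values and depend on finitely many rounded and truncated past positions. Then $\rho_{u'}\to\rho_{\bar u}$ in probability, and all positive and negative moments of these densities stay bounded. With $\beta=\max(\alpha,2)$ it follows that
$$\mathbb E\big[h^\beta\rho_{u'}^{1-\beta}\big]\to(\mathbb Eh)^\beta\le e^{\beta D}.$$

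Fix a $u'$ for which the left side is at most $e^{(\beta+1)D}$. It is a finite table that depends only on $\theta$ and $\gamma$. Let $u$ be the control in which each agent applies $u'$ to its own position. By independence under $P$,
$$D_\alpha(Q_*\|Q_u)\le D_\beta(Q_*\|Q_u)\le\frac{\beta+1}{\beta-1}\,nD\le3nD .$$
Equation (2) gives the stated bound. □

## 6 DISCUSSION

We have shown that the difficulty of computing the path integral and the difficulty of acting well depend differently on the risk parameter. Evaluation is hard for every $\theta\ne1$. Acting well to leading order is hard exactly for $0\le\theta<1$. In the units of [1], this is the interval from risk neutrality up to $\lambda_0^{-1}$.

The reason is that outside this interval the criterion is governed by rare noise paths, and such a path reveals where it is heading. An optimist is judged on paths along which the noise has already found the best target, so it only has to help. A pessimist is judged on paths along which the noise has found the worst threat, so it only has to resist. This complements the observation in [1] that extreme attitudes lead to zero control. Indifference to the task sets in at finite $\theta$, where control is still strong and useful.

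The result is also a caution about the criterion. The filter does not steer towards any target, and its mean cost can be poor. At small noise, a nearly optimal risk sensitive value for $\theta<0$ or $\theta\ge1$ is therefore no evidence that a controller has learned its task. This range includes the convex regime of [9].

Some questions remain open. The constants in Theorem 4.3 are not sharp. Our lower bound of order $\gamma^{2/3}$ uses time dependent costs that are available only through queries, and we have not proved it for stationary or explicitly given pairwise costs. For state dependent $B$ we have proved convergence but no rate.
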